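\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{property}{Property}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\NP}{\ensuremath{\mathcal{NP}}}

\begin{document}
\title{Single machine rescheduling for one new order:\\ strong \NP-hardness and inapproximability results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When new orders reach a machine whose jobs are already optimally scheduled, the schedule must be revised while keeping the maximum or the total change in the planned completion times below a given bound. These two criteria and five classical objective functions define ten problems. Four of them never need idle time and have polynomial or pseudo-polynomial algorithms. We prove that the other six are strongly \NP-hard even if only one new job arrives. For two of them, total tardiness under maximum disruption and total weighted completion time under total disruption, only ordinary \NP-hardness was known, to our knowledge, even with many new jobs. Both remain strongly \NP-hard when the initial schedule is the unique optimum for the old jobs. Moreover, unless $\mathcal P=\NP$, the second one has no polynomial-time $2^{n^\gamma}$-approximation for any constant $\gamma$, where $n$ is the number of jobs and numbers are written in binary.
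\end{abstract}

\noindent\textit{Keywords:} Rescheduling, Single machine, New orders, Time disruption, Computational complexity

\section{Introduction}
A production plan is a commitment: customers and suppliers rely on the completion times it announces. If further orders arrive once the plan is fixed, solving the scheduling problem again from scratch may therefore be unacceptable. In rescheduling for new orders, an optimal schedule of the \textit{old jobs} is given, and one looks for a best schedule of the old and \textit{new jobs} together among those whose \textit{disruption}, measured on the completion times of the old jobs, is small enough.

The model is due to \cite{HP04}. Under a bound on the maximum disruption, they minimized the maximum lateness and the total completion time in polynomial time. Under a bound on the total disruption, they showed that the first objective is strongly \NP-hard, and that the second is \NP-hard but solvable in pseudo-polynomial time. \cite{HLP07} allowed an arbitrary initial schedule, in which case the maximum lateness problem is intractable even without new jobs. Job-dependent disruption bounds were studied by \cite{ZLY16}, and job rejection by \cite{Fang24}.

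Two works are closest to this one. \cite{RST23}, with a journal version in \cite{RST25}, considered the ten problems formed by two disruption criteria and five objectives, and identified six in which idle time can be necessary. They proved strong \NP-hardness for the number of late jobs and the total tardiness under total disruption. They proved ordinary \NP-hardness for the same two objectives under maximum disruption, and for the total weighted completion time under total disruption. \cite{LPR24} dealt with maximum disruption. They showed that the total weighted completion time problem is weakly \NP-hard, with a pseudo-polynomial algorithm and a fully polynomial time approximation scheme (FPTAS), and that minimizing the number of late jobs is strongly \NP-hard. These hardness results are stated for an unrestricted number of new jobs. To our knowledge, the existence of a pseudo-polynomial algorithm has remained undecided for two of the ten problems: total tardiness under maximum disruption, and total weighted completion time under total disruption.

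Some results from classical scheduling are also related. Minimizing total tardiness is \NP-hard \citep{DL90} and pseudo-polynomially solvable \citep{Lawler77}. It becomes strongly \NP-hard with arbitrary deadlines \citep{CY19}, and so does total earliness plus tardiness with arbitrary due dates \citep{WY13}. In rescheduling these dates cannot be chosen freely, since the initial schedule determines the target time and the admissible window of every old job.

This paper makes the following contributions:
\begin{itemize}
\item we prove that the two undecided problems are strongly \NP-hard, even with a single new job and an initial schedule that is the unique optimum for the old jobs;
\item we show that the four problems already known to be strongly \NP-hard remain so with a single new job, so that this holds for all six problems that may need idle time;
\item we show that, with a single new job and binary input, it is \NP-hard to approximate the total weighted completion time under total disruption within $2^{n^\gamma}$, for any constant $\gamma$.
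\end{itemize}

Section 2 introduces the notation and two properties of schedules that start with a delay. Section 3 contains the reductions and the resulting classification. Section 4 concludes with open questions.

\section{Structural properties}
\subsection{Notation}
We use the notation of \cite{RST23}. The sets $J^O$ and $J^N$ contain $n_O$ old jobs and $n_N$ new jobs, and $n=n_O+n_N$. Job $j$ has a positive integer length $p_j$ and, where needed, an integer due date $d_j$ or weight $w_j$. We write $p(A)$ for the total length of a set $A$. Jobs run on one machine without preemption. Idle time is allowed, and starting times may be any nonnegative real numbers.

The input includes a schedule $\pi^*$ of $J^O$, without idle time, that is optimal for the objective $f$. If $C_j$ is the completion time of $j$ in a schedule of all jobs, then
\[
\Delta_j=|C_j-C_j(\pi^*)|,\qquad \Delta_{max}=\max_{j\in J^O}\Delta_j,\qquad \overline\Delta=\sum_{j\in J^O}\Delta_j .
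\]
Problems $1|\Delta_{max}\le\epsilon|f$ and $1|\overline\Delta\le\epsilon|f$ ask to minimize $f$, computed on all jobs, under the stated bound. Here $f$ is the maximum lateness $L_{max}$, the total completion time $\overline C$, the total weighted completion time $\overline{wC}$, the number of late jobs $\overline U$, or the total tardiness $\overline T$. For $L_{max}$, as in \cite{HP04}, $\pi^*$ is an earliest due date (EDD) sequence.

In 3-PARTITION we are given integers $a_1,\dots,a_{3t}$ with sum $tB$ and $B/4<a_i<B/2$. The question is whether the indices can be split into sets $S_1,\dots,S_t$ with $\sum_{i\in S_k}a_i=B$ for all $k$. This problem is strongly \NP-complete \citep{GJ79}, even if the $a_i$ are pairwise distinct \citep{HWW08}.

\subsection{Recovering from a delay}
Let $\pi$ be a list of jobs. The \textit{planned time} $c_j$ of job $j$ is the total length of $j$ and of the jobs before it in $\pi$. For a positive integer $L$, an \textit{$L$-delayed schedule} is a schedule of these jobs, in any order, in which no job starts before time $L$. The \textit{deviation} of $j$ is $C_j-c_j$, and its \textit{tardiness} is $\max(0,C_j-c_j)$. For a real time $x$, put
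\[
O(x)=\{j: c_j\le x<C_j\},\qquad E(x)=\{j: C_j\le x<c_j\},\qquad F(x)=p(\{j:C_j\le x\}).
\]
Thus $O(x)$ holds the overdue jobs and $E(x)$ the jobs completed ahead of plan. A job of length 1 is a \textit{unit job}, and any other job is \textit{long}. We call $x$ a \textit{unit time} if $x\in[c_u-1,c_u)$ for some unit job $u$.

The next property says that the overdue jobs must cover the delay. This covering view of a schedule is used by \cite{BP14} and \cite{CMSV17} to design approximation algorithms.

\begin{property}\label{p:balance}
In every $L$-delayed schedule,
\[
\sum_j\max(0,C_j-c_j)=\int_0^\infty|O(x)|\,dx,\qquad
\sum_j|C_j-c_j|=\int_0^\infty\bigl(|O(x)|+|E(x)|\bigr)\,dx .
\]
Moreover, at every unit time $x\ge L$,
\begin{equation}\label{e:balance}
p(O(x))-p(E(x))=\lfloor x\rfloor-F(x)\ge L .
\end{equation}
\end{property}
\begin{proof}
Job $j$ is in $O(x)$ exactly for $x\in[c_j,C_j)$ and in $E(x)$ exactly for $x\in[C_j,c_j)$, which gives the two integrals. At a unit time $x$, the jobs with $c_j\le x$ have total length $\lfloor x\rfloor$, which gives the equality in \eqref{e:balance}. Finally, $F(x)$ is an integer and $F(x)\le x-L$, so $F(x)\le\lfloor x\rfloor-L$.
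\end{proof}

\subsection{Creating the delay with one new job}
Given a list $\pi$ and positive integers $L$, $\epsilon\ge L$ and $H\ge2\epsilon$, define a rescheduling instance $\mathcal I(\pi,L,\epsilon,H)$ as follows. The initial schedule is $\pi^*=(g,\pi)$, where $g$ is an additional old job of length $H$. The only new job, $\nu$, has length $L$. The disruption bound is $\epsilon$. Due dates or weights will be specified in each reduction.

\begin{property}\label{p:embed}
The instance $\mathcal I(\pi,L,\epsilon,H)$ satisfies the following.
\begin{itemize}
\item[(i)] Each $L$-delayed schedule of $\pi$ yields a schedule in which $C_\nu=L$, $C_g=H+L$, and $C_j-C_j(\pi^*)$ equals the deviation of $j$ for every job $j$ of $\pi$.
\item[(ii)] Suppose that a schedule has $\Delta_{max}\le\epsilon$ and $C_\nu<H+L$. Then $C_g\ge H+L$, and there is an $L$-delayed schedule of $\pi$ with deviations $C_j-C_j(\pi^*)$.
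\item[(iii)] If $d_j=C_j(\pi^*)$ for all old jobs, then $\pi^*$ is the unique optimal schedule of the old jobs, both for $L_{max}$ and for $\overline T$.
\end{itemize}
\end{property}
\begin{proof}
For (i), process $\nu$, then $g$, and then the delayed schedule shifted to the right by $H$.

For (ii), job $g$ starts by time $\epsilon$, while any other old job completes at time $H+1-\epsilon>\epsilon$ or later. Hence $g$ is the first old job. As $C_\nu<H+L$, job $\nu$ precedes $g$. So $C_g\ge H+L$, and it suffices to shift the jobs of $\pi$ to the left by $H$.

For (iii), $\pi^*$ has no late job. By induction along $\pi^*$, any schedule without late jobs gives every job the same interval as $\pi^*$.
\end{proof}

\section{Complexity results}
Table \ref{tb} shows the status of the ten problems. The entries in bold are proved below, all with $n_N=1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
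\begin{tabular}{l|ll}
$f$ & $\Delta_{max}$ & $\overline\Delta$\\ \hline
$L_{max}$ & polynomial$^a$ & \textbf{strongly \NP-hard}$^a$ (Theorem \ref{t:sum})\\
$\overline C$ & polynomial$^a$ & \NP-hard, pseudo-polynomial$^a$\\
$\overline{wC}$ & \NP-hard, pseudo-polynomial$^b$ & \textbf{strongly \NP-hard} (Theorem \ref{t:wc})\\
$\overline U$ & \textbf{strongly \NP-hard}$^b$ (Theorem \ref{t:u}) & \textbf{strongly \NP-hard}$^c$ (Theorem \ref{t:sum})\\
$\overline T$ & \textbf{strongly \NP-hard} (Theorem \ref{t:t}) & \textbf{strongly \NP-hard}$^c$ (Theorem \ref{t:sum})\\ \hline
\end{tabular}
\caption{Status of the ten problems. A letter marks a status already known for unrestricted $n_N$: $^a$\cite{HP04}, $^b$\cite{LPR24}, $^c$\cite{RST23}.}
\label{tb}
\end{table}

We begin with the number of late jobs. The Moore--Hodgson algorithm \citep{Moore68} appends the jobs to a sequence in EDD order and, whenever the appended job is late, rejects a longest job of the sequence. The jobs that remain form a largest set that can be on time. Processing them first, followed by the rejected jobs in any order, gives an optimal schedule, which we call a \textit{Moore--Hodgson schedule}. As in Theorem 1 of \cite{RST23}, our reduction uses the disruption bound to fix the position of old jobs and leaves no room for idle time.

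\begin{thm}\label{t:u}
Problem $1|\Delta_{max}\le\epsilon|\overline U$ is strongly \NP-hard, even if $n_N=1$, the new job has length 1, and $\pi^*$ is a Moore--Hodgson schedule.
\end{thm}
\begin{proof}
Take an instance of 3-PARTITION with $a_1<\dots<a_{3t}$. Put $r=3t$, $m=4t+1$, $K=r+2$ and $R=tKB+m+2$. For $i=1,\dots,m$, let
\[
q_i=\begin{cases}Ka_i& i\le r,\\ iR& i>r,\end{cases}\qquad
Q_i=q_1+\dots+q_i,\qquad s_i=i+1+\max(0,i-r-1)KB .
\]
The $q_i$ are strictly increasing, $s_i<q_i$ for all $i$, and $s_m=R-1$. The instance has
\begin{itemize}
\item old jobs $u_i$ of length $q_i$ and due date $Q_i$, for $i=1,\dots,m$;
\item old jobs $v_i$ of length $q_i+1$ and due date $Q_i+s_i$, for $i=1,\dots,m$;
\item old jobs $e_0$ of length $m+2$ and $e_1,\dots,e_t$ of length $KB$, all with due date 0;
\item one new job $\nu$ with $p_\nu=d_\nu=1$;
\item the bound $\epsilon=Q_m+m+1$, which is the total length of $\nu,v_1,\dots,v_m$.
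\end{itemize}
We call $\{u_i,v_i\}$ pair $i$. The initial schedule is
\[
\pi^*=(u_1,\dots,u_m,\ e_0,\ v_1,\dots,v_{r+1},\ e_1,v_{r+2},\ e_2,v_{r+3},\ \dots,\ e_t,v_m).
\]
Adding up the lengths gives
\begin{equation}\label{e:pin}
C_{u_i}(\pi^*)=Q_i,\qquad C_{v_i}(\pi^*)=d_{v_i}+\epsilon .
\end{equation}

The EDD order consists of the jobs $e_k$ followed by $u_1,v_1,u_2,v_2,\dots$. The Moore--Hodgson algorithm rejects each $e_k$ at once. It accepts $u_i$, which completes at $Q_i$. It then rejects $v_i$, which is late because $q_i+1>s_i$, and is the only longest job. So $\pi^*$ is a Moore--Hodgson schedule, and at most $m$ old jobs can be on time. The same argument shows that at most $i$ jobs of the pairs $1,\dots,i$ can be on time.

We claim that some feasible schedule has $m+1$ jobs on time, that is $\overline U\le m+t+1$, if and only if 3-PARTITION has a solution.

Given a solution, let $U_k=\{u_i:i\in S_k\}$ and process without idle time the sequence
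\[
(\nu,\ v_1,\dots,v_{r+1},\ U_1,v_{r+2},\ \dots,\ U_t,v_m,\ u_{r+1},\dots,u_m,\ e_0,\dots,e_t).
\]
Job $\nu$ and all $v_i$ complete exactly at their due dates, so $\Delta_{v_i}=\epsilon$. A job $u_i$ with $i>r$, or a job $e_k$, keeps all its predecessors and gains only jobs among $\nu,v_1,\dots,v_m$. Its disruption is thus at most $\epsilon$. A job $u_i$ with $i\le r$ completes by the starting time $Q_m+s_m-q_m-1<\epsilon$ of $v_m$, and it also completes before $\epsilon$ in $\pi^*$. Hence the schedule is feasible.

Conversely, take a feasible schedule with $m+1$ jobs on time. These are $\nu$ and $m$ jobs from pairs with indices $j_1\le\dots\le j_m$. At least $i$ jobs of the pairs $1,\dots,j_i$ are on time, so $j_i\ge i$. All on-time jobs complete by $Q_m+s_m$, which gives
\[
\sum_{i=1}^m(q_{j_i}-q_i)\le s_m-1<R .
\]
Each term is nonnegative, and a term with $j_i>\max(i,r)$ is at least $R$. Hence $j_i=i$ for $i>r$, and $j_i\le r$ for $i\le r$. Job $\nu$ and the on-time jobs of the first $r$ pairs complete by $Q_r+r+1$, so $\sum_{i\le r}(q_{j_i}-q_i)\le r<K$. Since $q_1,\dots,q_r$ are distinct multiples of $K$, we get $j_i=i$ for all $i$.

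If $u_i$ were on time, then $\nu$ and one job from each of the pairs $1,\dots,i$ would complete by $Q_i$, although their total length exceeds $Q_i$. So every $v_i$ is on time, and by \eqref{e:pin} it completes exactly at $d_{v_i}$.

Now $\nu$, all $u_i$ and all $v_i$ complete by time $Q_m+\epsilon$, which is their total length. They therefore fill $[0,Q_m+\epsilon]$, with $\nu$ in $[0,1]$. For $k=1,\dots,t$, the interval between $v_{r+k}$ and $v_{r+k+1}$ has length $KB$ and is filled by jobs $u_i$. Only those with $i\le r$ are short enough. The $t$ intervals thus give a solution of 3-PARTITION.
\end{proof}

The results on total disruption rest on the next proposition. Placing triples in the intervals vacated by long old jobs is an idea of \cite{HP04}, also used by \cite{RST23}. There, the triples are new jobs held in place by their due dates. Here they are old jobs, and the disruption bound alone has to force the packing.

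\begin{prop}\label{p:sum}
From an instance of 3-PARTITION one can construct, in time polynomial in $t$ and $B$, a list $\pi$ and positive integers $L$ and $Z$, with all numbers polynomially bounded in $t$ and $B$, such that the instance has a solution if and only if some $L$-delayed schedule has $\sum_j|C_j-c_j|\le Z$.
\end{prop}
\begin{proof}
Let
\[
K=24t^2+1,\quad L=tKB,\quad X=(4t+2)L,\quad V=4tX+1,\quad Z=tV+4tX .
\]
The list consists of, in this order:
\begin{itemize}
\item $3t$ \textit{items} of lengths $Ka_1,\dots,Ka_{3t}$;
\item for $k=1,\dots,t$, a \textit{block} $b_k$ of length $KB$ followed by \textit{wall} $k$, made of $4L$ unit jobs;
\item $V$ further unit jobs, which are planned in the interval $[X,X+V]$.
\end{itemize}

Given a solution, leave the unit jobs where they are planned, put the items of $S_k$ in the planned interval of $b_k$, and put the blocks in $[X+V,X+V+L]$. No job starts before $L$. Each item moves by at most $X$ and each block by at most $X+V$, so the total is at most $Z$.

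Conversely, take an $L$-delayed schedule with $\sum_j|C_j-c_j|\le Z$, and let $\kappa(x)=|O(x)|+|E(x)|$. For $x\in[X,X+V)$, Property \ref{p:balance} gives $p(O(x))\ge tKB$. No job is longer than $KB$, so $|O(x)|\ge t$. As $Z<(t+1)V$, some $x^*\in[X,X+V)$ has $\kappa(x^*)=t$. Then $O(x^*)=\{b_1,\dots,b_t\}$ and $E(x^*)=\emptyset$. By \eqref{e:balance}, $F(x^*)=\lfloor x^*\rfloor-L$, so the machine is idle for less than one time unit in $[L,x^*]$.

We also have
\[
\int_0^X\kappa(x)\,dx\le Z-tV=4tX\le(K-1)L .
\]
Hence the times $x<X$ with $\kappa(x)\ge K-1$ have measure at most $L$. The times at which a long job is in process have measure $2L$. The planned interval of wall $k$ has length $4L$, so it contains a unit time $x_k$ at which $\kappa(x_k)\le K-2$ and no long job is in process.

The interval $[L,x_k]$ contains less than one unit of idle time and less than one unit of work on unfinished jobs. So $F(x_k)>x_k-L-2$, and \eqref{e:balance} gives
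\[
p(O(x_k))-p(E(x_k))\in\{L,L+1\}.
\]
Let $\alpha_k$ be the sum of the $a_i$ over the items not completed by $x_k$. The long jobs in $O(x_k)$ are these items and $b_1,\dots,b_k$, and $E(x_k)$ has no long job. The unit jobs contribute at most $K-2$ in absolute value to the difference above. Therefore $|K(\alpha_k+kB)-tKB|\le K-1$, that is, $\alpha_k=(t-k)B$. With $x_0=0$, the items completed in $(x_{k-1},x_k]$ form a set $S_k$ of sum $B$, for each $k=1,\dots,t$.
\end{proof}

Take $\pi$, $L$ and $Z$ from Proposition \ref{p:sum}, let $\epsilon=Z+L$, and consider $\mathcal I(\pi,L,\epsilon,H)$ for any $H\ge2\epsilon$, under the constraint $\overline\Delta\le\epsilon$. Then:
\begin{itemize}
\item[(Y)] if 3-PARTITION has a solution, some feasible schedule has $C_\nu=L$;
\item[(N)] otherwise, every feasible schedule has $C_\nu\ge H+L$.
\end{itemize}
Statement (Y) follows from Property \ref{p:embed}(i). For (N), a feasible schedule has $\Delta_{max}\le\overline\Delta\le\epsilon$. If $C_\nu<H+L$, Property \ref{p:embed}(ii) gives $\Delta_g\ge L$, and hence an $L$-delayed schedule with $\sum_j|C_j-c_j|\le Z$.

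\begin{thm}\label{t:sum}
For $f\in\{L_{max},\overline U,\overline T\}$, problem $1|\overline\Delta\le\epsilon|f$ is strongly \NP-hard, even if $n_N=1$ and $\pi^*$ is the unique EDD sequence and has no late job. For $L_{max}$ and $\overline T$, one may also require $\pi^*$ to be the unique optimal schedule of the old jobs.
\end{thm}
\begin{proof}
Let $H=2\epsilon$ and $d_\nu=L$. For $\overline U$, set $d_j=C_j(\pi^*)+\epsilon$ for the old jobs. None of them is late in $\pi^*$ or in any feasible schedule. The optimum is thus 0 in case (Y) and 1 in case (N).

For $L_{max}$ and $\overline T$, set $d_j=C_j(\pi^*)$, so that Property \ref{p:embed}(iii) applies. In case (Y) the optimum is at most $\epsilon$. In case (N), job $\nu$ is late by at least $H>\epsilon$. In both constructions all numbers are polynomial in $t$ and $B$.
\end{proof}

\begin{thm}\label{t:wc}
Problem $1|\overline\Delta\le\epsilon|\overline{wC}$ is strongly \NP-hard, even if $n_N=1$ and $\pi^*$ is the unique optimal schedule of the old jobs. Under the same restrictions, with numbers written in binary, it has no polynomial-time $2^{n^\gamma}$-approximation for any constant $\gamma$, unless $\mathcal P=\NP$.
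\end{thm}
\begin{proof}
Let $H=2\rho\epsilon$ for an integer $\rho\ge1$. Number the old jobs $1,\dots,n_O$ along $\pi^*$ and set
\[
w_j=(n_O+1-j)\,p_j\quad(j\in J^O),\qquad w_\nu=\sum_{j\in J^O}w_j\bigl(C_j(\pi^*)+\epsilon\bigr).
\]
The ratios $w_j/p_j$ are positive and strictly decreasing, so $\pi^*$ is the unique optimum by the usual interchange argument. In a feasible schedule, the old jobs contribute at most $w_\nu$ to the objective. The optimum is therefore at most $w_\nu(L+1)\le w_\nu\epsilon$ in case (Y), and greater than $2\rho w_\nu\epsilon$ in case (N).

With $\rho=1$ all numbers are polynomial in $t$ and $B$, which proves strong \NP-hardness. The number $n$ of jobs does not depend on $\rho$. For a fixed positive integer $\gamma$ we may thus take $\rho=2^{n^\gamma}$, and the instance still has polynomial binary size. A $\rho$-approximation would distinguish (Y) from (N).
\end{proof}

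The last problem, total tardiness under maximum disruption, needs a different construction. Each old job can stay overdue for at most $\epsilon$ time units, so the jobs that cover a delay must be replaced again and again. We use this succession of jobs to encode the following problem.

\medskip\noindent
WINDOW SUMS. We are given positive integers $\ell<N$, $Q$ and $D\le\ell Q$, nonempty sets $Y_1,\dots,Y_N\subseteq\{0,\dots,Q\}$ with $Y_1=\dots=Y_\ell=\{0\}$, and a set $I\subseteq\{\ell+1,\dots,N\}$. The question is whether there are values $y_k\in Y_k$ such that
\[
W_k(y):=y_{k-\ell+1}+\dots+y_k
\]
equals $D$ for every $k\in I$.

\begin{prop}\label{p:window}
WINDOW SUMS is strongly \NP-hard.
\end{prop}
\begin{proof}
We reduce from SATISFIABILITY, using a table in the style of the proof of Cook's theorem. Take a formula with $q$ clauses on variables numbered $2,\dots,m$, and add a variable 1 that occurs in no clause. Let $\ell=m+1$ and $Q=D=6m$. Let $\theta_i=1$ for odd $i$ and $\theta_i=2$ for even $i$.

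The table has rows $r=0,\dots,2mq$ and columns $i=0,\dots,m$. Row $r$ has a marked column $e_r$, with $e_0=0$. The other rows are split into $q$ consecutive groups of $2m$ rows, one group per clause. Within each group, $e_r$ takes the values $1,2,\dots,m,m-1,\dots,0$ in turn. The set of values allowed in cell $(r,i)$ is
\begin{itemize}
\item $\{0,\dots,D\}$, if $i=0$;
\item $\{\theta_i\xi:\xi\in\{0,1\}\}$, if $i\ge1$ and $i\ne e_r$;
\item if $i=e_r\ge1$, the set of all $4\beta+\theta_i\xi$ with $\beta\in\{1,\dots,m\}$ and $\xi\in\{0,1\}$ such that either $\beta\ne i$, or giving value $\xi$ to variable $i$ satisfies the clause of row $r$.
\end{itemize}
Thus a cell in column $i\ge1$ encodes a bit $\xi_i$ and, if marked, also a pointer $\beta$. The sequence $Y_1,\dots,Y_N$ consists of $\ell$ copies of $\{0\}$ followed by these sets, listed row by row. For $r\ge1$, let $i_r=\min(e_{r-1},e_r)<m$. The set $I$ contains the positions of cell $(0,m)$ and of all cells $(r,i)$ with $r\ge1$ and $i\ne i_r$. The size and all numbers are polynomial in $m$ and $q$.

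The equations at the cells $(r,m)$ say that every row has sum $D$. The window ending at $(r,i)$ covers columns $0,\dots,i$ of row $r$ and columns $i+1,\dots,m$ of row $r-1$. Given the row sums, its equation says that the two rows have the same sum over columns $0,\dots,i$. So a table of allowed values is a solution exactly when
\begin{itemize}
\item[$(*)$] every row has sum $D$, and for each $r\ge1$ rows $r-1$ and $r$ agree outside columns $i_r$ and $i_r+1$.
\end{itemize}

Given a satisfying assignment, encode it in every row. In the rows of a clause, let $\beta$ be a variable that satisfies this clause. Columns $1,\dots,m$ then have sum at most $6m$, and column 0 can complete the sum to $D$. If $i_r\ge1$, passing from row $r-1$ to row $r$ only moves the amount $4\beta$ between columns $i_r$ and $i_r+1$. If $i_r=0$, only columns 0 and 1 change. Hence $(*)$ holds.

Conversely, assume $(*)$. If $i=i_r\ge1$, the sum of columns $i$ and $i+1$ is the same in rows $r-1$ and $r$. In each row it has the form $4\beta+\theta_i\xi_i+\theta_{i+1}\xi_{i+1}$, which determines $\beta$, $\xi_i$ and $\xi_{i+1}$. If $i_r=0$, columns $2,\dots,m$ do not change. So the bits $\xi_2,\dots,\xi_m$ are the same in all rows, and $\beta$ is the same in all rows of one group that have $e_r\ge1$. Each group has a row with $e_r=\beta$. By the definition of the allowed values, variable $\beta$ satisfies the clause of that group, and in particular $\beta\ne1$. The formula is therefore satisfiable.
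\end{proof}

\begin{thm}\label{t:t}
Problem $1|\Delta_{max}\le\epsilon|\overline T$ is strongly \NP-hard, even if $n_N=1$ and $d_j=C_j(\pi^*)$ for all old jobs, so that $\pi^*$ is their unique optimal schedule.
\end{thm}
\begin{proof}
Take an instance of WINDOW SUMS. We construct a list $\pi$ and integers $L$, $\epsilon\ge L$ and $Z$ such that:
\begin{itemize}
\item[(A)] if the instance has a solution, some $L$-delayed schedule has total tardiness at most $Z$ and all deviations in $[-\epsilon,\epsilon]$;
\item[(B)] if some $L$-delayed schedule has total tardiness at most $Z$ and all deviations at most $\epsilon$, the instance has a solution.
\end{itemize}

\medskip\noindent\textit{The long jobs.}
For $k\ge\ell$, let $D_k=D$ if $k\in I$ and $D_k=0$ otherwise. Set $z_1=\dots=z_\ell=0$ and $z_k=z_{k-\ell}+D_k-D_{k-1}$ for $k>\ell$. By induction, $W_k(z)=D_k$ for $k\ge\ell$, and $|z_k|\le kD$. Let
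\[
G=\ell Q+1,\qquad M=4\ell NG+1,\qquad L=\ell(4\ell+1)M .
\]
The list has $N$ \textit{stages}. The long jobs of stage $k$ are
\begin{itemize}
\item a \textit{carrier} $b_k$ of length $(2\ell+1)M+kG-z_k$;
\item for each $y\in Y_k$, an \textit{option} $o_{k,y}$ of length $2\ell M-kG+y$.
\end{itemize}
Every option has length at most $2\ell M$, and every carrier has length at most $(2\ell+1)M+2NG$. The jobs $b_k$ and $o_{k,y}$ together have length $L/\ell+y-z_k$. For $k\ge\ell$ and values $y_i\in Y_i$, define
\[
A_k(y)=\{b_i,\ o_{i,y_i}: k-\ell<i\le k\}.
\]
Then
\begin{equation}\label{e:load}
p(A_k(y))=L+W_k(y)-D_k .
\end{equation}
Let $P$ be the total length of all long jobs. Those of the first $\ell$ stages have total length $L$, so $P\ge L$.

Any set $A$ of long and unit jobs with $p(A)\ge L$ has the following three properties.
\begin{itemize}
\item[(a)] $|A|\ge2\ell$. Indeed, $(2\ell-1)\bigl((2\ell+1)M+2NG\bigr)<4\ell^2M<L$.
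\item[(b)] If $|A|=2\ell$ and $A$ has at most $\ell$ carriers, then it has exactly $\ell$ carriers and $\ell$ options. With fewer carriers we would have $p(A)\le L-M+2\ell NG<L$. With $\ell$ carriers and a unit job we would have $p(A)\le L+2\ell NG-2\ell M+1<L$.
\item[(c)] If $A$ consists of $b_{k-\ell+1},\dots,b_k$ and $\ell$ options, then the stage numbers of these options sum to at most $(k-\ell+1)+\dots+k$. Otherwise we would have $p(A)\le L-D_k+\ell Q-G<L$.
\end{itemize}

\medskip\noindent\textit{The list.}
Let $\omega_k=|I\cap\{k,\dots,k+\ell-1\}|\le\ell$, so that
\begin{equation}\label{e:count}
\sum_{k=1}^N\omega_ky_k=\sum_{k\in I}W_k(y).
\end{equation}
Put
\[
\lambda=4NP+L^2+1,\qquad h=P+\lambda\ell Q,\qquad \tau=3h+\lambda(D|I|+1),\qquad \epsilon=\ell\tau+2h .
\]
Stage $k$ consists of a \textit{head} followed by a \textit{tail}. The head contains the options $o_{k,y}$ in decreasing order of $y$, and then $b_k$. Unit jobs are placed between these jobs so that exactly $\lambda\omega_ky$ unit jobs lie between $o_{k,y}$ and $b_k$. The head has length at most $h$. For $k\le\ell$ it contains only $o_{k,0}$ and $b_k$. The tail consists of as many unit jobs as are needed to give the stage length $\tau$. Thus stage $k$ is planned in $[(k-1)\tau,k\tau]$.

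Define
\[
\mu_k=\begin{cases}2k+L-kL/\ell& k<\ell,\\ 2\ell& k\ge\ell,\end{cases}
\]
and note that $\mu_k\le L$. Let $\Phi$ be the sum over all stages $k$ of $\mu_k$ times the number of unit jobs in stage $k$. The threshold is
\[
Z=\Phi+\lambda D|I|+4NP .
\]
The number of jobs and all numbers are polynomial in $N$ and $Q$.

\medskip\noindent\textit{Proof of (A).}
Let $y$ be a solution. By \eqref{e:load}, $p(A_k(y))\ge L$ for all $k\ge\ell$. For each $k$, move $b_k$ and $o_{k,y_k}$ to the position just before the tail of stage $k+\ell$, or to the end of the list if $k+\ell>N$. Process the resulting sequence from time $L$ without idle time.

Say that job $i$ \textit{passes} job $j$ if $i$ is before $j$ in $\pi$ and after $j$ in the new sequence. The deviation of $j$ equals $L$, plus the length of the jobs that $j$ passes, minus the length of the jobs that pass $j$. Only moved jobs pass other jobs, so all deviations are at least $L-P\ge-\epsilon$. A job passes a total length of at most $\ell\tau+h$, so all deviations are at most $L+\ell\tau+h\le\epsilon$.

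The tardiness of each of the $2N$ moved jobs is at most $L+P\le2P$ plus the number of unit jobs it passes. We charge one unit of this tardiness to each unit job passed, which leaves at most $4NP$ uncharged. The jobs that are not moved are of three kinds.
\begin{itemize}
\item A unit job in the tail of a stage $k<\ell$ is passed by $2k$ jobs of total length $kL/\ell$. Its charge and its own tardiness add up to $\mu_k$.
\item A unit job in the tail of a stage $k\ge\ell$ is passed exactly by $A_k(y)$. It is not tardy, and its charge is $2\ell$.
\item A job in the head of a stage $k>\ell$ is passed by $A_{k-1}(y)$ and possibly by $o_{k,y_k}$, so it is not tardy. If it is a unit job, its charge is $2\ell$, or $2\ell+1$ for the $\lambda\omega_ky_k$ unit jobs passed by $o_{k,y_k}$.
\end{itemize}
The total tardiness is therefore at most $\Phi+\lambda\sum_k\omega_ky_k+4NP$, which equals $Z$ by \eqref{e:count}.

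\medskip\noindent\textit{Proof of (B).}
Take a schedule as in (B), and let $x\ge L$ be a unit time of stage $k$. Property \ref{p:balance} gives $p(O(x))\ge L$. It follows that $|O(x)|\ge\mu_k$. For $k\ge\ell$ this is (a). For $k<\ell$, the long jobs in $O(x)$ are among the $2k$ long jobs of the first $k$ stages, so
\[
|O(x)|=p(O(x))-\sum_{j\in O(x)}(p_j-1)\ge L-(kL/\ell-2k)=\mu_k .
\]
Call such an $x$ \textit{bad} if $|O(x)|>\mu_k$, and let $\delta$ be the measure of the set of bad times. The unit times before $L$ account for at most $L^2$ in $\Phi$. Property \ref{p:balance} therefore gives $Z\ge\Phi-L^2+\delta$, and hence
\begin{equation}\label{e:bad}
\delta<\lambda(D|I|+1).
\end{equation}
For each $k\ge\ell$, the interval $[(k-1)\tau+3h,k\tau)$ consists of unit times of stage $k$ that exceed $L$, and it has length $\lambda(D|I|+1)$. By \eqref{e:bad} it contains a time $x_k$ with $|O(x_k)|=2\ell$.

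A long job of a stage $i\le k-\ell$ completes by $(i-1)\tau+h+\epsilon\le(k-1)\tau+3h\le x_k$. A job of a stage $i>k$ has its planned time after $x_k$. So the long jobs of $O(x_k)$ come from stages $k-\ell+1,\dots,k$. By (b), $O(x_k)$ consists of $b_{k-\ell+1},\dots,b_k$ and $\ell$ options of these stages.

We now define values $y_k\in Y_k$, by induction, so that $O(x_k)=A_k(y)$ for all $k\ge\ell$. For $k=\ell$ this holds with $y_1=\dots=y_\ell=0$, because the first $\ell$ stages have only $\ell$ options. Let $k>\ell$. A long job from a stage before $k$ has planned time at most $x_{k-1}$. Consequently,
\begin{itemize}
\item[$(\dagger)$] if a long job from a stage before $k$ belongs to $O(x)$ for some $x>x_{k-1}$, then it belongs to $O(x_{k-1})=A_{k-1}(y)$.
\end{itemize}
For $k-\ell<i<k$, the only option of stage $i$ that can be in $O(x_k)$ is thus $o_{i,y_i}$. Any of these $\ell-1$ options that is missing is replaced by an additional option of stage $k$, which would contradict (c). So all of them are present, together with exactly one option of stage $k$. This option defines $y_k$ and completes the induction. Since $p(O(x_k))\ge L$, equation \eqref{e:load} yields
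\begin{equation}\label{e:cover}
W_k(y)\ge D\qquad\text{for all }k\in I .
\end{equation}

Next, let $k>\ell$ and let $x$ be a unit time of one of the $\lambda\omega_ky_k$ unit jobs planned between $o_{k,y_k}$ and $b_k$. We show that $x$ is bad. We have $x_{k-1}<x<x_k$, so $o_{k,y_k}\in O(x)$, whereas $b_k\notin O(x)$. Suppose that $|O(x)|=2\ell$. By $(\dagger)$ and (b), the set $O(x)$ is obtained from $A_{k-1}(y)$ by replacing one or more options with options of stage $k$. This contradicts (c), applied with $k-1$ in place of $k$.

Hence $\delta\ge\lambda\sum_k\omega_ky_k$. By \eqref{e:count}, \eqref{e:bad} and integrality, $\sum_{k\in I}W_k(y)\le D|I|$. All inequalities in \eqref{e:cover} are therefore equalities, and $y$ is a solution.

\medskip\noindent\textit{The rescheduling instance.}
Take $\mathcal I(\pi,L,\epsilon,H)$ with $H=2\epsilon+Z+L$, $d_\nu=L$, and $d_j=C_j(\pi^*)$ for the old jobs. If WINDOW SUMS has a solution, (A) and Property \ref{p:embed}(i) give a schedule with $\Delta_{max}\le\epsilon$ and $\overline T\le Z+L$. Conversely, any such schedule has $C_\nu<H+L$, since $H>Z+L$. By Property \ref{p:embed}(ii), job $g$ has tardiness at least $L$, and the jobs of $\pi$ give a delayed schedule as in (B). So WINDOW SUMS has a solution. Proposition \ref{p:window} and Property \ref{p:embed}(iii) complete the proof.
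\end{proof}

Statement (B) does not use a bound on earliness. As a result, the strong \NP-hardness of total tardiness with deadlines \citep{CY19} persists when every deadline exceeds its due date by the same amount.

\begin{cor}
On a single machine, it is strongly \NP-hard to minimize the total tardiness subject to a bound on the maximum tardiness, even if this bound is the minimum possible one.
\end{cor}
\begin{proof}
Take the list $\pi$ from the proof of Theorem \ref{t:t}, with due dates $d_j=c_j+\epsilon-L$, and add a job of length $\epsilon$ and due date 0. The minimum of the maximum tardiness is $\epsilon$, attained by processing the added job and then $\pi$. Every schedule attaining it has the added job in $[0,\epsilon]$. Shifting the other jobs to the left by $\epsilon-L$ identifies these schedules with the $L$-delayed schedules whose deviations are at most $\epsilon$, and preserves each tardiness. By (A) and (B), one of them has $\overline T\le Z+\epsilon$ if and only if WINDOW SUMS has a solution.
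\end{proof}

We can now compare the complexity of the ten problems with their need for idle time.

\begin{cor}
Assume $\mathcal P\ne\NP$. For each problem of Table \ref{tb}, the following are equivalent:
\begin{itemize}
\item[(i)] it is classified by \citet[Table 1]{RST23} as not needing idle time;
\item[(ii)] it can be solved in pseudo-polynomial time;
\item[(iii)] it can be solved in polynomial time when $n_N=1$.
\end{itemize}
\end{cor}
\begin{proof}
The problems satisfying (i) are $1|\Delta_{max}\le\epsilon|f$ for $f\in\{L_{max},\overline C,\overline{wC}\}$, and $1|\overline\Delta\le\epsilon|\overline C$. \cite{HP04} and \cite{LPR24} solve them in polynomial or pseudo-polynomial time. They also show that each has an optimal schedule without idle time that keeps the old jobs in the order of $\pi^*$. With one new job, it is thus enough to try $n_O+1$ positions. For the other six problems, Theorems \ref{t:u}--\ref{t:t} exclude both (ii) and (iii).
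\end{proof}

\section{Conclusions}
Each of the ten rescheduling problems is now known to be polynomial, \NP-hard with a pseudo-polynomial algorithm, or strongly \NP-hard. The last group consists of the six problems that may need idle time, and in each of them one new job is enough for hardness. Limiting the number of new orders therefore does not make these problems tractable, unless $\mathcal P=\NP$. For the total weighted completion time, the choice of disruption criterion separates a problem with an FPTAS from one that is \NP-hard to approximate within $2^{n^\gamma}$.

All our reductions use many old jobs, and Theorem \ref{t:wc} concerns algorithms that respect the disruption bound exactly. It would be interesting to classify the problems for a fixed number of old jobs, and to determine which guarantees become possible when the bound may be slightly exceeded.

\end{document}
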